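\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\kk}{\mathbb{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\den}{den}

\title{Mixed-Integer Semidefinite Duals for Mixed-Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear and semidefinite programs have exact duals of their own type, while the known strong duals of mixed-integer programs (MIP) are of a different type than the primal. We show that mixed-integer semidefinite programming is self-dual. To every mixed-integer semidefinite system with integer data we associate another one such that exactly one of the two is feasible. Its coefficients are affine in the data, and its size depends only on the dimensions and is polynomial when the number of integer variables is fixed. No constraint qualification or boundedness is needed. The construction rests on a new strong dual for conic MIPs, whose variables are integer-valued polynomials of bounded degree and whose objective is quasi-concave. We also prove two limits to such duality. Linear integer programs with three variables have no mixed-integer \emph{linear} alternative of any fixed size, and for rational data no semialgebraic convex MIP with a \emph{linear objective} is a strong dual.
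\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $K\subseteq\rr^{n}\times\rr^{n'}$ be a closed convex cone, with $n\ge1$. Our primal problem is the conic mixed-integer program (MIP)
\begin{equation}\label{eq:MIP}
\begin{aligned}
z^*:=\inf\ \ & c^Tx+d^Ty\\
\mathrm{s.t.}\ \ & Ax+Gy=b\\
& (x,y)\in K\cap(\zz^{n}\times\rr^{n'}).
\end{aligned}
\end{equation}

In continuous optimization, duality usually stays inside a class of problems. The Farkas lemma turns the infeasibility of a linear system into the feasibility of another linear system, which is written down from the data by a fixed formula. Ramana proved that semidefinite programming has the same property, with no constraint qualification (see~\cite{KS,RTW} for other forms, and~\cite{Hu} for second-order cones).

\begin{prop}[\cite{Ramana}]\label{prop:Ramana}
To every linear matrix inequality one can associate a semidefinite system of polynomial size, with coefficients affine in the data, such that exactly one of the two is feasible.
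\end{prop}

With integer variables, the standard strong dual is an optimization problem over subadditive functions~\cite{Jeroslow,KM,MDV}. Angulo, Kocuk and Mor\'an~\cite{AKM} stress that this dual does not share the representability of the primal, and they look for a finite encoding of its solutions. Following~\cite{CM,Klabjan}, they consider the \emph{generator functions}
\[
F_\alpha(\omega)=\inf\{c^Tx+d^Ty+\alpha^T(\omega-Ax-Gy):(x,y)\in\mathcal M^\le(\omega)\},
\]
where $\mathcal M^\le(\omega)$ is the set of mixed-integer points of $K$ with $Ax+Gy\le\omega$.

\begin{prop}[\cite{AKM}]\label{prop:AKM}
Suppose that~\eqref{eq:MIP} is feasible, that the generator functions do not take the value $-\infty$, and that strong conic duality holds for minimizing $c^Tx+d^Ty$ over a conic representation of $\mathrm{conv}(\mathcal M^\le(b))$ subject to $Ax+Gy=b$. Then $F_\alpha(b)=z^*$ for some $\alpha$.
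\end{prop}

The vector $\alpha$ is a finite object, but checking the bound that it gives is again a minimization MIP. Other finite certificates also fall short of Proposition~\ref{prop:Ramana}. Those of~\cite{BOW,BCCWW} involve a lattice-free polyhedron, which is a condition on all integer points. The cutting-plane proofs of~\cite{CCT} have length bounded in terms of the dimension, but they multiply unknown cuts by unknown multipliers, so they are not described by convex constraints. The formulas of~\cite{BJ} and the linear programs of~\cite{Lasserre} grow with the numbers in the data. Lagrangian duals of mixed-integer semidefinite programs~\cite{dMS} can have a duality gap.

This leaves a basic question. \emph{Does a MIP have an exact dual that is again a convex MIP, obtained from the data by a formula that depends only on the dimensions?} Both requirements matter. If the size may depend on the numbers, one can enumerate the candidate solutions. If convexity is dropped, Matiyasevich's theorem~\cite{Mat} gives a polynomial equation for any decidable property of integer data. To our knowledge, the question has not been answered even for linear integer programs. We answer it as follows:
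\begin{itemize}
\item Strong duality for conic MIPs: If~\eqref{eq:MIP} has bounded integer variables, or is linear with rational constraints, then $z^*$ is the maximum of a quasi-concave function over a lattice whose dimension depends only on $n$ (Theorem~\ref{thm:strong}).
\item Self-duality of mixed-integer semidefinite programming: Proposition~\ref{prop:Ramana} extends to systems with $n$ integer variables and arbitrary integer data, at the cost of a factor $(2n)^{O(n)}$ in size (Theorems~\ref{thm:Farkas} and~\ref{thm:self}). This is our main result.
\item Failure of self-duality for linear MIPs: No mixed-integer linear system of fixed size is an alternative for linear integer programs with three variables (Theorem~\ref{thm:nolinear}).
\item Failure of linear objectives: For rational data, no semialgebraic convex MIP with a linear objective is a strong dual, even for two variables (Theorem~\ref{thm:noobjective}).
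\end{itemize}
Thus, linear integer programs do have a Farkas lemma of fixed size, but only with the help of a nonpolyhedral cone. The results are structural, and we claim no faster algorithm.

Three known ideas enter the construction. The first is recursive branching on flat directions~\cite{CCT,Lenstra}. The second is the Diophantine principle that a small integer-valued function must vanish (see, e.g.,~\cite{BP}). The third is Ramana's encoding of facial reduction, which was combined with polynomial multipliers in~\cite{KS}. The new point is that a whole branching tree can be stored in a few integer-valued polynomials whose validity is a \emph{convex} condition.

Section~\ref{sec:conic} treats general cones, and Section~\ref{sec:sdp} treats the semidefinite cone. Section~\ref{sec:limits} contains the two impossibility theorems, and Section~\ref{sec:illustration} works out three examples.

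\section{Duality for conic mixed-integer programs}
\label{sec:conic}

\subsection{Integer-valued polynomials and weak duality}

Set
\[
w:=\lceil n^{5/2}\rceil+1,\qquad D:=2nw+2,\qquad \nu:=\binom{n+D}{n}=(2n)^{O(n)}.
\]
Let $\cP$ be the space of real polynomials in $x=(x_1,\dots,x_n)$ of degree at most $D$. The products $\binom{x_1}{a_1}\cdots\binom{x_n}{a_n}$ with $a_1+\dots+a_n\le D$ form a basis of $\cP$, and we collect them in a vector $v(x)$. We identify $f\in\cP$ with its coordinate vector, so that $f(x)=f^Tv(x)$. A polynomial is \emph{integer-valued} if it maps $\zz^n$ into $\zz$. Taking finite differences shows that the set $\cP_\zz$ of integer-valued members of $\cP$ is $\zz^\nu$ in these coordinates.

\begin{dfn}[Lexicographic interval]
The lexicographic interval $\cI\subseteq\rr^n$ is the set of nonzero vectors whose first nonzero entry lies in $(0,1)$.
\end{dfn}

Clearly, $\cI$ contains no integer point. It is also convex. Indeed, take two of its vectors and the first position at which one of them is nonzero. Both entries there lie in $[0,1)$ and one is positive, so every proper convex combination of the two vectors lies in $\cI$.

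Let $Q:=\{(x,y)\in K:Ax+Gy=b\}$. For $p=(p_1,\dots,p_n)\in\cP^n$, define
\[
\varphi(p):=\inf\{c^Tx+d^Ty:(x,y)\in Q,\ p(x)\notin\cI\}.
\]
There is no integrality constraint in this definition. Our dual of~\eqref{eq:MIP} is the following program in $n\nu$ integer variables:
\begin{equation}\label{eq:dual}
\sup\{\varphi(p):p\in\cP_\zz^n\}.
\end{equation}
For $t\in\rr\cup\{\pm\infty\}$, we will use the convex set
\[
S_t:=\{x\in\rr^n:(x,y)\in Q\text{ and }c^Tx+d^Ty<t\text{ for some }y\}.
\]

\begin{prop}[Weak duality]\label{prop:weak}
The function $\varphi$ is quasi-concave, and $\varphi(p)\le z^*$ for all $p\in\cP_\zz^n$.
\end{prop}
\begin{proof}
We have $\varphi(p)\ge t$ if and only if $p(x)\in\cI$ for all $x\in S_t$. For each $x$, this is a convex condition on $p$. If $p\in\cP_\zz^n$ and $(x,y)$ is feasible for~\eqref{eq:MIP}, then $p(x)$ is an integer vector, so $p(x)\notin\cI$.
\end{proof}

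\subsection{Strong duality}

\begin{dfn}[Integral subspace, Admissible set]
A nonempty affine subspace $H\subseteq\rr^n$ is integral if it is the affine hull of $H\cap\zz^n$. A convex set $S\subseteq\rr^n$ is admissible if, for every integral subspace $H$, the set $S\cap H$ is bounded or its affine hull is parallel to a rational subspace.
\end{dfn}

Bounded convex sets and open convex sets are admissible. So is $S_t$ whenever $Q$ is a rational polyhedron, because a nonempty intersection of the rational polyhedron $Q\cap(H\times\rr^{n'})$ with an open set has the same affine hull as that polyhedron.

The \emph{width} of a set $S$ along $\pi$ is $\sup_{x,x'\in S}\pi^T(x-x')$. We rely on the flatness theorem in the following form. Better constants are known, but they do not change the order of our size bounds.

\begin{thm}[{\cite[Theorem VII.8.3]{Barvinok}}]\label{thm:flat}
A convex body in $\rr^r$ with no integer point has width at most $r^{5/2}$ along some nonzero integer vector.
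\end{thm}

\begin{lem}\label{lem:flat}
Let $H\subseteq\rr^n$ be an integral subspace, and let $S\subseteq H$ be a nonempty convex set with no integer point. Suppose that $S$ is bounded or that its affine hull is parallel to a rational subspace. Then there is an affine function $\ell$ with integer coefficients such that $\ell(H\cap\zz^n)=\zz$ and $0\le\ell\le w$ on $S$.
\end{lem}
\begin{proof}
After a unimodular affine change of coordinates, $H=\rr^r\times\{0\}$ with $r\ge1$. It suffices to find a nonzero $\pi\in\zz^r$ along which $S$ has width at most $n^{5/2}$. We can then divide $\pi$ by the greatest common divisor of its entries and take $\ell(x)=\pi^Tx-\lfloor\inf_{x'\in S}\pi^Tx'\rfloor$.

If $\dim S=r$, the interior of $S$ in $H$ is the union of an increasing sequence of convex bodies. By Theorem~\ref{thm:flat}, each of them has a nonempty set of suitable vectors $\pi$. These sets are finite and decreasing, so they have a common element, which is suitable for $S$.

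If $\dim S<r$, then $S$ has width zero along some nonzero $\gamma\in\rr^r$. In the rational case, $\gamma$ can be chosen integer. In the bounded case, Dirichlet's theorem gives nonzero integer vectors arbitrarily close to the line $\rr\gamma$, and the width along them is arbitrarily small.
\end{proof}

We now introduce the integer-valued univariate polynomials
\[
B(s):=\binom{s}{w+1},\qquad L_j(s):=\binom{s}{j}\binom{w-s}{w-j}\quad(j=0,\dots,w).
\]
The roots of $B$ are $0,\dots,w$, and the $L_j$ are the Lagrange polynomials for these nodes. Hence $\sum_jL_j=1$, and $(s-j)L_j(s)$ is a constant multiple of $B(s)$. For $s\in[j,j+1]$ with $j\in\{0,\dots,w-1\}$, we have $|(s-j)(s-j-1)|\le1/4$, while the other factors $|s-i|$ have product at most $(j+1)!\,(w-j)!\le(w+1)!$. Therefore,
\begin{equation}\label{eq:Bsmall}
|B(s)|\le1/4\quad\text{for all }s\in[0,w].
\end{equation}

\begin{lem}\label{lem:tree}
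Let $S\subseteq\rr^n$ be admissible with no integer point. There are finite families $\cT_0=\{\rr^n\},\cT_1,\dots,\cT_n$, each consisting of pairwise disjoint integral subspaces, with the following properties.
\begin{enumerate}
\item[(a)] Each $H\in\cT_i$ carries an integer-valued polynomial $\chi_H$ of degree at most $iw$, equal to $1$ on $H$ and to $0$ on the other members of $\cT_i$. Moreover, $\sum_{H\in\cT_i}\chi_H=1$ on $\rr^n$.
\item[(b)] For $i<n$, each $H\in\cT_i$ carries an affine function $\ell_H$ with integer coefficients such that $0\le\ell_H\le w$ on $S\cap H$, and $\ell_H=0$ if $S\cap H=\emptyset$. The members of $\cT_{i+1}$ are the nonempty sets $H'=\{x\in H:\ell_H(x)=j\}$ with $H\in\cT_i$ and $j\in\{0,\dots,w\}$, and $\chi_{H'}=\chi_HL_j(\ell_H)$.
\item[(c)] No member of $\cT_n$ meets $S$.
\end{enumerate}
\end{lem}
\begin{proof}
Start with $\chi_{\rr^n}=1$. If $H\in\cT_i$ meets $S$, obtain $\ell_H$ by applying Lemma~\ref{lem:flat} to $S\cap H$. Otherwise, set $\ell_H=0$. Define $\cT_{i+1}$ and its polynomials by~(b). In the first case, $H$ is replaced by $w+1$ integral subspaces of dimension $\dim H-1$. In the second case, $H$ and $\chi_H$ are kept unchanged. Property~(a) follows by induction from the properties of the $L_j$. A member of $\cT_n$ that meets $S$ would have dimension zero, and so would be an integer point of $S$. This proves~(c).
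\end{proof}

Let $X_i$ be the union of the members of $\cT_i$, so that $\rr^n=X_0\supseteq X_1\supseteq\dots\supseteq X_n$. Define
\begin{equation}\label{eq:p}
p_{i+1}:=\sum_{H\in\cT_i}\chi_H^2\,B(\ell_H)^2\qquad(i=0,\dots,n-1).
\end{equation}
These polynomials are integer-valued and have degree at most $2(iw+w+1)\le D$.

\begin{thm}[Strong duality]\label{thm:strong}
An admissible set $S\subseteq\rr^n$ has no integer point if and only if $p(S)\subseteq\cI$ for some $p\in\cP_\zz^n$. Consequently, if $S_{z^*}$ is admissible, then the dual~\eqref{eq:dual} has optimal value $z^*$ and attains it. This holds whenever $x$ is bounded on $Q$ or $Q$ is a rational polyhedron.
\end{thm}
\begin{proof}
If $p(S)\subseteq\cI$, then $S$ has no integer point because $\cI$ has none. Conversely, suppose that $S$ has no integer point, and define $p$ by~\eqref{eq:p}. On $H\in\cT_i$, we have $p_{i+1}=B(\ell_H)^2$. Hence a point of $X_i$ is a zero of $p_{i+1}$ exactly when it lies in $X_{i+1}$. Given $x\in S$, let $i$ be the largest index with $x\in X_i$. By Lemma~\ref{lem:tree}(c), $i<n$. Then $p_1(x)=\dots=p_i(x)=0$, and $0<p_{i+1}(x)\le1/16$ by~\eqref{eq:Bsmall}. Thus $p(x)\in\cI$.

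The set $S_{z^*}$ has no integer point. If it is admissible, we obtain $p\in\cP_\zz^n$ with $\varphi(p)\ge z^*$, and Proposition~\ref{prop:weak} gives equality.
\end{proof}

For real data, some hypothesis is unavoidable. The ray $\{x\in\rr^2:x_2=\theta x_1,\ x_1\ge1\}$ has no integer point exactly when $\theta$ is irrational. The values of $\theta$ for which a fixed semialgebraic system has a mixed-integer solution form a countable union of points and intervals, and the irrationals are not such a union. For integer data, we remove the hypothesis in Section~\ref{sec:self}.

\section{Duality for mixed-integer semidefinite programs}
\label{sec:sdp}

\subsection{The alternative system}

Let $M(x,y)$ be a symmetric matrix of order $k$ whose entries are affine in $(x,y)$. We study the system
\begin{equation}\label{eq:LMI}
M(x,y)\succeq0,\qquad x\in\zz^n,\quad y\in\rr^{n'},
\end{equation}
which covers linear and second-order cone constraints. By adding a diagonal block, we assume that the first row of $M$ is $(1,0,\dots,0)$, and we denote the first unit vector of $\rr^k$ by $e^1$. In this section,
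\[
S:=\{x\in\rr^n:M(x,y)\succeq0\text{ for some }y\},\qquad Z(x,y):=M(x,y)\otimes v(x)v(x)^T.
\]
For $a,a'\in\rr^k$ and $f,g\in\cP$, we have
\begin{equation}\label{eq:tensor}
(a\otimes f)^TZ(x,y)(a'\otimes g)=f(x)g(x)\,a^TM(x,y)a'.
\end{equation}

\begin{dfn}[Tangent space]
For $U\succeq0$, let $\Tan(U):=\{R+R^T:\range(R)\subseteq\range(U)\}$, where $R$ is a square matrix.
\end{dfn}

This space is spanned by the matrices $aa'^T+a'a^T$ with $a\in\range(U)$. Its orthogonal complement for the trace inner product consists of the symmetric matrices $X$ with $XU=0$. It can only grow when a positive semidefinite matrix is added to $U$. As in~\cite{Ramana,RTW}, the relation $W\in\Tan(U)$ is semidefinite representable jointly in $(U,W)$. By the Schur complement, it holds if and only if
\[
W=R+R^T\quad\text{and}\quad\begin{bmatrix}U&R\\R^T&R'\end{bmatrix}\succeq0\quad\text{for some }R,R'.
\]

Let $N:=(n+1)(k+1)$. Given $p_1,\dots,p_n$, we write
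\[
(q_1,\dots,q_N):=(\underbrace{0,\dots,0}_{k},p_1,\underbrace{0,\dots,0}_{k},p_2,\ \dots,\ \underbrace{0,\dots,0}_{k},p_n,\underbrace{0,\dots,0}_{k},-1).
\]
The \emph{alternative} of~\eqref{eq:LMI} is the system
\begin{equation}\label{eq:alt}
\begin{aligned}
&\langle U_r+W_r,Z(x,y)\rangle=q_r(x) && r=1,\dots,N\\
&\langle U'_r+W'_r,Z(x,y)\rangle=1-2q_r(x) && r=1,\dots,N\\
&U_r,U'_r\succeq0,\quad W_r,W'_r\in\Tan(U_1+\dots+U_{r-1}) && r=1,\dots,N\\
&p_1,\dots,p_n\in\cP_\zz.
\end{aligned}
\end{equation}
The first two lines are identities between polynomials in $(x,y)$. Comparing coefficients turns them into linear equations in the matrices and in the $p_i$. Thus~\eqref{eq:alt} is a mixed-integer semidefinite system with $n\nu$ integer variables and size $(2n)^{O(n)}\mathrm{poly}(k,n')$. Its coefficients are affine functions of those of $M$.

\begin{prop}[Weak duality]\label{prop:weakSDP}
The systems~\eqref{eq:LMI} and~\eqref{eq:alt} are not both feasible.
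\end{prop}
\begin{proof}
Suppose that both are, and let $Z=Z(x,y)\succeq0$ for a solution $(x,y)$ of~\eqref{eq:LMI}. We show by induction that $q_r(x)=0$ and $ZU_r=0$ for all $r$. If this holds for the indices below $r$, then $\langle W_r,Z\rangle=\langle W'_r,Z\rangle=0$. Hence $q_r(x)=\langle U_r,Z\rangle\ge0$ and $1-2q_r(x)=\langle U'_r,Z\rangle\ge0$. Since $q_r(x)$ is an integer, it is zero, and therefore $ZU_r=0$. For $r=N$, this contradicts $q_N=-1$.
\end{proof}

\subsection{A Farkas lemma}

For the converse, we apply continuous facial reduction on each subspace of Lemma~\ref{lem:tree}. The next lemma is a form of Ramana's theorem~\cite{Ramana,RTW}, and we include its short proof.

\begin{lem}\label{lem:FR}
Let $H\subseteq\rr^n$ be a nonempty affine subspace. There are matrices $Y_s\succeq0$ and $T_s\in\Tan(Y_1+\dots+Y_{s-1})$ of order $k$, for $s=1,\dots,k$, such that the following hold on $H\times\rr^{n'}$.
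\begin{enumerate}
\item[(a)] $\langle Y_s+T_s,M(x,y)\rangle=0$ for all $s$.
\item[(b)] Let $g(x)$ be an affine function that is nonnegative on $S\cap H$, and constant if $S\cap H=\emptyset$. Then $g(x)=\langle Y+T,M(x,y)\rangle$ for some $Y\succeq0$ and $T\in\Tan(Y_1+\dots+Y_k)$.
\end{enumerate}
In particular, none of these inner products depends on $y$.
\end{lem}
\begin{proof}
Let $\cV$ be the linear span of $\{1\}\times H\times\rr^{n'}$, and extend $M$ and $g$ linearly to $\cV$. The homogenizing coordinate is $M_{11}$. We claim that $g\ge0$ on the cone $\{\xi\in\cV:M(\xi)\succeq0\}$. If $S\cap H\neq\emptyset$, the points with $M_{11}>0$ are dense in this cone, and $g\ge0$ at them. If $S\cap H=\emptyset$, then $M_{11}$ vanishes on the cone, and so does its multiple $g$.

Suppose that $Y_1,\dots,Y_{s-1}$ have been chosen. Let $\Sigma$ be their sum, and let $\cS:=\Tan(\Sigma)^\perp$. If some matrix of $M(\cV)\cap\cS$ is positive definite on $\ker\Sigma$, set $Y_s=T_s=0$. Otherwise, separation in $\cS$ gives a nonzero $Y_s\succeq0$ in $\cS$ that is orthogonal to $M(\cV)\cap\cS$. Then $Y_s\in M(\cV)^\perp+\Tan(\Sigma)$, which provides $T_s$, and $\Sigma+Y_s$ has larger rank than $\Sigma$. This proves~(a).

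The rank can increase at most $k$ times. So the first case holds for $\Sigma=Y_1+\dots+Y_k$ (trivially if $\ker\Sigma=\{0\}$). This is Slater's condition on the subspace $\{\xi\in\cV:M(\xi)\in\cS\}$. Conic duality gives $Y\succeq0$ such that $g-\langle Y,M\rangle$ vanishes on this subspace. Hence $g-\langle Y,M\rangle=\langle T,M\rangle$ on $\cV$ for some $T\in\cS^\perp=\Tan(\Sigma)$.
\end{proof}

\begin{thm}[Farkas lemma]\label{thm:Farkas}
Let $M$ have real coefficients, and suppose that $S$ is admissible. Then exactly one of the systems~\eqref{eq:LMI} and~\eqref{eq:alt} is feasible.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:weakSDP}, it suffices to solve~\eqref{eq:alt} when $S$ has no integer point. Take the families of Lemma~\ref{lem:tree} and the polynomials~\eqref{eq:p}. When $q_r\in\{0,-1\}$, the second identity of~\eqref{eq:alt} holds with $W'_r=0$ and $U'_r=(1-2q_r)(e^1\otimes1)(e^1\otimes1)^T$.

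We construct the other matrices in phases $i=0,\dots,n$. Phase $i$ covers the indices $r_i+1,\dots,r_i+k+1$, where $r_i:=i(k+1)$. We maintain the following invariant, which is trivial for $i=0$:
\begin{equation}\label{eq:inv}
e^1\otimes\chi_Hh\in\range(U_1+\dots+U_{r_i})\quad\text{for all }H\in\cT_i\text{ and all affine }h\text{ vanishing on }H.
\end{equation}

\emph{Step 1: in phase $i$, the identities only need to hold on $X_i$.} Let $f(x)$ be a polynomial of degree at most $D+1$ that vanishes on $X_i$. For each $H\in\cT_i$, we can write $f$ as a sum of products $hg$, where $h$ is affine and vanishes on $H$, and $g\in\cP$. Since $f=\sum_H\chi_Hf$, the polynomial $f$ is a sum of terms
\[
\chi_Hhg=(e^1\otimes\chi_Hh)^TZ\,(e^1\otimes g).
\]
By~\eqref{eq:inv}, $f=\langle W,Z\rangle$ for some $W\in\Tan(U_1+\dots+U_{r_i})$. Such a matrix can be added to any $W_r$ or $W'_r$ of phase $i$. Every left-hand side constructed below is independent of $y$ and has degree at most $D+1$. It is therefore enough to verify each identity for $x\in X_i$.

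\emph{Step 2: the first $k$ indices.} Let $Y^H_s,T^H_s$ be given by Lemma~\ref{lem:FR} for $H\in\cT_i$. For $s=1,\dots,k$, set
\[
U_{r_i+s}:=\sum_{H\in\cT_i}Y^H_s\otimes\chi_H\chi_H^T,\qquad W_{r_i+s}:=\sum_{H\in\cT_i}T^H_s\otimes\chi_H\chi_H^T.
\]
The range of a sum of positive semidefinite matrices is the sum of their ranges. Hence
\begin{equation}\label{eq:range}
a\in\range(Y^H_1+\dots+Y^H_s)\ \Longrightarrow\ a\otimes\chi_H\in\range(U_1+\dots+U_{r_i+s}).
\end{equation}
It follows that each $W_{r_i+s}$ lies in the required tangent space. The left-hand side of the first identity is $\sum_H\chi_H^2\langle Y^H_s+T^H_s,M\rangle$, which vanishes on $X_i$.

\emph{Step 3: local terms for the last index $r:=r_i+k+1$.} Let $H\in\cT_i$, and let $g,Y,T$ be as in Lemma~\ref{lem:FR}(b). Let $f$ be a polynomial of degree at most $w+1$ if $i<n$, and let $f=1$ if $i=n$. In both cases, $\chi_Hf^2\in\cP$. We claim that
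\begin{equation}\label{eq:local}
\chi_H^2f^2\,\langle Y+T,M\rangle=\langle U+W,Z\rangle\quad\text{for some }U\succeq0,\ W\in\Tan(U_1+\dots+U_{r-1}).
\end{equation}
Take $U=Y\otimes(\chi_Hf)(\chi_Hf)^T$. Write $T$ as a sum of terms $aa'^T+a'a^T$ with $a\in\range(Y^H_1+\dots+Y^H_k)$, and let $W$ be the sum of the corresponding matrices $(a\otimes\chi_H)(a'\otimes\chi_Hf^2)^T$ and their transposes. The claim follows from~\eqref{eq:tensor} and~\eqref{eq:range}. The polynomial~\eqref{eq:local} has degree at most $2nw+3=D+1$. It equals $f^2g$ on $H$ and vanishes on the other members of $\cT_i$.

If $i=n$, no member of $\cT_n$ meets $S$, so we may take $g=-1$. Summing~\eqref{eq:local} over $H$ gives $U_N$ and $W_N$, which completes the last phase. From now on, let $i<n$, so that $q_r=p_{i+1}$.

\emph{Step 4: the second identity at index $r$.} By~\eqref{eq:Bsmall}, the polynomial $1-2B^2$ is positive on $[0,w]$. The Markov--Luk\'acs theorem (see~\cite{PR}) gives $1-2B(s)^2=f_1(s)^2+s(w-s)f_2(s)^2$ with $\deg f_1\le w+1$ and $\deg f_2\le w$. Hence
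\[
1-2B(s)^2=s\,\frac{f_1(s)^2+(w-s)^2f_2(s)^2}{w}+(w-s)\,\frac{f_1(s)^2+s^2f_2(s)^2}{w}.
\]
Substituting $s=\ell_H$ expresses $1-2p_{i+1}$ on $H$ as a sum of four terms $f^2g$, with $\deg f\le w+1$ and $g\in\{\ell_H,w-\ell_H\}$. By Lemma~\ref{lem:tree}(b), Lemma~\ref{lem:FR}(b) applies to both choices of $g$. Summing~\eqref{eq:local} over these terms and over $H\in\cT_i$ gives $U'_r$ and $W'_r$.

\emph{Step 5: the first identity at index $r$.} Form a list consisting of the polynomials $\chi_HB(\ell_H)$ for $H\in\cT_i$, and of the polynomials $\chi_{H'}h$, where $H'\in\cT_{i+1}$ is contained in $H\in\cT_i$ and $h$ runs through a basis of the affine functions vanishing on $H$. All of them have degree at most $nw+1$. Let $W_r=0$, and let $U_r$ be the sum of $(e^1\otimes f)(e^1\otimes f)^T$ over all $f$ in the list. Then
\[
\langle U_r,Z\rangle=p_{i+1}+\sum(\chi_{H'}h)^2.
\]
This equals $p_{i+1}$ on $X_i$, because $\chi_{H'}h$ is a multiple of $\chi_Hh$.

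It remains to check~\eqref{eq:inv} for $i+1$. The affine functions vanishing on $H'=\{x\in H:\ell_H(x)=j\}$ are spanned by $\ell_H-j$ and those vanishing on $H$. Moreover, $\chi_{H'}\cdot(\ell_H-j)$ is a constant multiple of $\chi_HB(\ell_H)$. So all the required vectors lie in $\range(U_r)$.
\end{proof}

Now let $z^*$ be the infimum of $c^Tx+d^Ty$ subject to~\eqref{eq:LMI}, and define $S_t$ as before, with $Q=\{(x,y):M(x,y)\succeq0\}$. For $t\in\rr$, let $M_t$ be obtained from $M$ by adding a continuous variable $y_0$ and the diagonal block
\[
\begin{bmatrix}t-c^Tx-d^Ty&1\\1&y_0\end{bmatrix}.
\]
The projection of $\{M_t\succeq0\}$ onto the $x$ variables is $S_t$, which has no integer point exactly when $t\le z^*$. Proposition~\ref{prop:weakSDP} and Theorem~\ref{thm:Farkas} therefore give the following.

\begin{cor}[Strong duality]\label{cor:strongSDP}
If $z^*$ is finite and $S_{z^*}$ is admissible, then $z^*$ is the largest $t$ for which the alternative~\eqref{eq:alt} of $M_t$ is feasible.
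\end{cor}

Neither Slater's condition nor attainment in the primal is required. Note that $t$ appears as a coefficient, so this dual is a mixed-integer semidefinite system for each fixed $t$, but not jointly in $t$. Theorem~\ref{thm:noobjective} will show that this cannot be avoided.

\subsection{Self-duality for integer data}
\label{sec:self}

To remove admissibility, we use a bound of Khachiyan and Porkolab.

\begin{thm}[{\cite[Theorem 1.1]{KP}}]\label{thm:KP}
Suppose that a convex set in $\rr^n$ is the projection of a set in $\rr^{n+n'}$ defined by polynomial inequalities of degree at most $\delta\ge2$, with integer coefficients of binary length at most $l$. If it contains an integer point, then it contains one of binary length at most $l\,\delta^{O(n^4(n'+1))}$.
\end{thm}

We also need the following observation. If $\rho'=\rho^2$, then
\begin{equation}\label{eq:mult}
\begin{bmatrix}1&\rho&u\\\rho&\rho'&u'\\u&u'&u''\end{bmatrix}\succeq0\ \text{ for some }u''\quad\Longleftrightarrow\quad u'=\rho u.
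\end{equation}
Indeed, if the matrix is positive semidefinite, then $(\rho,-1,0)$ lies in its kernel. For the converse, take $u''=u^2$.

\begin{thm}[Self-duality]\label{thm:self}
For all $n,n',k$, there is a mixed-integer semidefinite system with $(2n)^{O(n)}$ integer variables and size $(2n)^{O(n)}\mathrm{poly}(k,n')$, whose coefficients are fixed integer affine functions of the coefficients of $M$, with the following property. For every $M$ with integer coefficients, this system is feasible if and only if~\eqref{eq:LMI} is infeasible.
\end{thm}
\begin{proof}
Let $\theta$ be the vector of coefficients of $M$, and let $\rho:=2+\sum_j\theta_j^2$. The principal minors of $M(x,y)$ have degree at most $k$ and coefficients of binary length $O(k\log(k\rho))$. By Theorem~\ref{thm:KP}, there is an integer $m=O(n^4(n'+1)\log(k+1))$, independent of $\theta$, such that~\eqref{eq:LMI}, if feasible, has a solution with $\|x\|_\infty\le\rho^{2^m}$.

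We impose this bound through continuous variables $\rho_0,\dots,\rho_m$. The equations
\[
u_j=\theta_j,\qquad \rho_0=2+\sum_j\theta_ju_j,\qquad u'_j=\theta_j\rho_0,\qquad \rho_1=2\rho_0+\sum_j\theta_ju'_j
\]
force $\rho_0=\rho$ and $\rho_1=\rho^2$. Once $\rho_{i+1}=\rho_i^2$ is forced, two constraints of the form~\eqref{eq:mult} multiply $\rho_{i+1}$ twice by $\rho_i$, and so force $\rho_{i+2}=\rho_{i+1}^2$. Finally, we add $-\rho_m\le x_j\le\rho_m$ for all $j$.

The enlarged system has $n$ integer variables, size $\mathrm{poly}(n,n',k)$, and coefficients affine in $\theta$. It is feasible if and only if~\eqref{eq:LMI} is feasible, and its projection onto the $x$ variables is bounded. By Theorem~\ref{thm:Farkas}, its alternative~\eqref{eq:alt} has the required properties, once the denominators coming from $v(x)$ are cleared.
\end{proof}

For rational $M$, $c$, $d$ and $t$, we may scale $M_t$ to have integer coefficients. Hence every valid rational lower bound for a rational mixed-integer semidefinite program has a certificate of this form.

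\section{Limits of duality for linear integer programs}
\label{sec:limits}

For $\alpha\in\qq$, let $\den(\alpha)$ be the positive denominator of $\alpha$ in lowest terms, and let $\{\alpha\}:=\alpha-\lfloor\alpha\rfloor$. In this section, the letters $a,b,c$ denote integers.

\subsection{There is no linear alternative}

We allow a very broad class of candidates, with disjunctions, strict inequalities and polynomial dependence on the data.

\begin{dfn}[Linear template]
A linear template with parameter vector $\theta$ is a finite list of finite systems of weak or strict linear inequalities in integer and continuous variables, with all coefficients and right-hand sides in $\qq[\theta]$. It accepts a value of $\theta$ if at least one of its systems is feasible for that value.
\end{dfn}

Continuous variables can always be removed from a template, by Fourier--Motzkin elimination with one system for each sign pattern of the coefficients involved. Templates are then the existential sentences of parametric Presburger arithmetic. For several parameters and alternating quantifiers, conditional hardness results are proved in~\cite{BGNW}. Our result is unconditional and concerns a single block of quantifiers. It uses the structure theorem for one parameter.

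\begin{thm}[{\cite[Theorem 1.15, Property 3]{BGW}}]\label{thm:BGW}
Consider a linear template with one parameter $s$ and no continuous variables. There is a modulus such that, on each residue class, one vector of polynomials in $\qq[s]$ is an integer solution for all sufficiently large accepted integers $s$.
\end{thm}

\begin{lem}\label{lem:poly}
Suppose that such a template accepts all positive multiples of some positive integer. Then there is a vector $z(s)$ of polynomials in $\qq[s]$, with $z(0)$ integer, that satisfies one of its systems for all sufficiently large real $s$.
\end{lem}
\begin{proof}
Apply Theorem~\ref{thm:BGW} to the class of $0$. Every slack is a polynomial in $s$, so its sign is eventually constant. If $s$ is a large and sufficiently divisible integer, then both $z(s)$ and $z(s)-z(0)$ are integer.
\end{proof}

\begin{thm}[No linear alternative]\label{thm:nolinear}
There is no linear template that, for all $(a,b,c)\in\zz^3$ with $b\ge1$, accepts $(a,b,c)$ if and only if the following system is infeasible:
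\begin{equation}\label{eq:hard}
1\le ax_1+bx_2\le c-bx_3\le b-1,\qquad x\in\zz^3.
\end{equation}
\end{thm}
\begin{proof}
The system~\eqref{eq:hard} is infeasible if and only if $\gcd(a,b)>c\bmod b$. With $(\alpha,\beta)=(a/b,c/b)$, this condition reads
\begin{equation}\label{eq:cond}
\den(\alpha)\cdot\{\beta\}<1.
\end{equation}
Suppose that a template as in the statement exists, and remove its continuous variables.

\emph{Step 1: passing to rational parameters.} A feasible integer program has a solution bounded in terms of its dimension and its subdeterminants~\cite[Section 17.1]{Schrijver}. So, for a suitable constant $m$, we may add the bounds $|z_j|\le(2+a^2+b^2+c^2)^m$ to every system.

Fix $(\alpha,\beta)\in\qq^2$ and substitute $(a,b,c)=s(\alpha,1,\beta)$. We claim that~\eqref{eq:cond} holds if and only if one of the systems is satisfied for all large $s$ by a vector
\[
z(s)=z^0+z^1s+\dots+z^{2m}s^{2m}\quad\text{with }z^0\text{ integer and }z^1,\dots,z^{2m}\text{ rational}.
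\]
Necessity follows from Lemma~\ref{lem:poly} and the added bounds. Sufficiency follows by taking $s$ large and sufficiently divisible.

The eventual sign of a polynomial is the sign of its leading nonzero coefficient. Hence the condition on $z(s)$ is a finite disjunction of linear systems in $z^0,\dots,z^{2m}$ with coefficients in $\qq[\alpha,\beta]$. We may treat $z^1,\dots,z^{2m}$ as continuous, since a feasible rational linear system has a rational solution, and then eliminate them. We obtain a template without continuous variables that accepts $(\alpha,\beta)\in\qq^2$ if and only if~\eqref{eq:cond} holds.

\emph{Step 2: a line through a generic integer point.} Write each system of the new template as $Lz-r\triangleright0$, where $\triangleright$ stands for $\ge$ or $>$ in each row. Choose $(\alpha_0,\beta_0)\in\zz^2$ at which none of the minors of the matrices $L$ vanishes, except those that vanish identically. Put $(\alpha,\beta)=(\alpha_0+u,\beta_0+u/2)$. By~\eqref{eq:cond},
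\begin{equation}\label{eq:accrej}
\begin{aligned}
&u=1/s\text{ is accepted for all integers }s\ge1,\\
&u=q/s\text{ is rejected for all coprime integers }s>q\ge2.
\end{aligned}
\end{equation}
Apply Lemma~\ref{lem:poly} with $u=1/s$, after multiplying the inequalities by a power of $s$. We obtain a system $L(u)z-r(u)\triangleright0$ and a polynomial vector $z(s)$, with $z(0)$ integer, such that
\[
\sigma(u):=L(u)z(1/u)-r(u)\triangleright0\quad\text{for all small }u>0.
\]
The entries of $\sigma$ are Laurent polynomials in $u$.

\emph{Step 3: the essential slacks have no pole.} Let $J$ be the union of the supports of the vectors $\lambda\ge0$ with $\lambda^TL(u)=0$. These vectors form a cone whose extreme rays are supported on minimal dependent sets of rows. By Cramer's rule, each such dependency is given by signed minors of $L(u)$. The signs of all minors are constant in a neighborhood of $u=0$. Hence $J$ is the same throughout this neighborhood. By adding up the extreme rays, we also get a vector of polynomials $\lambda(u)$, indexed by $J$, with
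\[
\lambda(0)>0\qquad\text{and}\qquad\lambda(u)^TL_J(u)=0.
\]
Then $\lambda(u)^T\sigma_J(u)=-\lambda(u)^Tr_J(u)$ is bounded as $u\to0^+$. Since $\sigma_J(u)\ge0$, each entry of $\sigma_J$ is bounded as $u\to0^+$, and so is a polynomial in $u$.

\emph{Step 4: a false certificate.} Choose a prime $q$ that divides no denominator of a coefficient of $z$, $L$, $r$ or $\sigma_J$, and no numerator of a nonzero minor of $L(0)$. Let $s$ be a large integer that is coprime to $q$ and divisible by the denominators of all coefficients of $z$. Set $u=q/s$, and consider the equations
\begin{equation}\label{eq:patch}
L_J(u)z=r_J(u)+\sigma_J(u).
\end{equation}
One solution is $z':=z(s/q)$. Its denominators are powers of $q$, because $z(0)$ is integer.

On the other hand, all the data in~\eqref{eq:patch} have denominators coprime to $q$, by Step~3. The matrix $L_J(u)$ has the same rank as $L_J(0)$ and is congruent to it modulo $q$. So it has a nonsingular submatrix of maximal order whose determinant has numerator coprime to $q$. Cramer's rule gives a second solution $z''$, with denominators coprime to $q$.

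By the Chinese remainder theorem, there is an integer $\kappa$ such that $\kappa z'$ and $(1-\kappa)z''$ are both integer. Their sum is an integer solution of~\eqref{eq:patch}, and so it satisfies the inequalities in $J$. By the definition of $J$ and the Farkas lemma, there is an integer vector $\delta$ with $L_J(u)\delta=0$ and $L_j(u)\delta>0$ for all $j\notin J$. Adding a large multiple of $\delta$ satisfies the remaining inequalities. Thus $u=q/s$ is accepted, contradicting~\eqref{eq:accrej}.
\end{proof}

Theorem~\ref{thm:nolinear} also rules out strong duals that are linear MIPs of fixed size. Replace the first inequality of~\eqref{eq:hard} by $1-x_4\le ax_1+bx_2$, and minimize $x_4\in\zz_+$. The optimal value is $1$ if~\eqref{eq:hard} is infeasible and $0$ otherwise. Requiring the objective of such a dual to be positive would give a forbidden template.

\subsection{There is no convex dual with a linear objective}

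For $\theta\in\qq$, consider the linear integer program
\begin{equation}\label{eq:den}
\min\{x_1:x_2=\theta x_1,\ x_1\ge1,\ x\in\zz^2\}=\den(\theta).
\end{equation}
Theorem~\ref{thm:strong} and Corollary~\ref{cor:strongSDP} apply to it. We show that their dependence on the objective value cannot be made jointly convex. A set is \emph{$\qq$-semialgebraic} if it is a Boolean combination of polynomial inequalities with rational coefficients. Such sets are closed under projection, so continuous dual variables need not be mentioned.

Two classical facts are used in the proof. The first is Hilbert's irreducibility theorem~\cite[Chapter 9]{Lang}: given finitely many irreducible polynomials over $\qq(\theta)$, the rational values of $\theta$ at which all of them remain irreducible over $\qq$ are dense in $\rr$. The second is the Birkhoff--Grothendieck factorization~\cite{HM}: every matrix invertible over $\qq[\tau,1/\tau]$ is a product of a matrix invertible over $\qq[1/\tau]$, a diagonal matrix of powers of $\tau$, and a matrix invertible over $\qq[\tau]$.

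\begin{thm}[No linear objective]\label{thm:noobjective}
Let $C\subseteq\rr\times\rr^m\times\rr$ be $\qq$-semialgebraic, and suppose that the sets $C_\theta:=\{(z,t):(\theta,z,t)\in C\}$ are convex. Then there is $\theta\in\qq$ such that
\[
\sup\{t:(z,t)\in C_\theta,\ z\in\zz^m\}\ne\den(\theta).
\]
\end{thm}
\begin{proof}
Suppose that equality holds for all $\theta\in\qq$. Replace $C_\theta$ by the convex set of vectors $\zeta=(1,z,t')\in\rr^{m+2}$ such that $t'<t$ for some $(z,t)\in C_\theta$. We denote the first coordinate of $\zeta$ by $\zeta_0$ and call the last one its \emph{height}. The largest height of an integer point of $C_\theta$ is now $\den(\theta)-1$.

\emph{Step 1: a generic sequence.} Fix a transcendental $\tau\in\rr$, and let $\kk$ be the real closed field of real numbers algebraic over $\qq(\tau)$. By the Tarski--Seidenberg theorem, a first-order statement over the reals with rational coefficients that holds at $\tau$ also holds near $\tau$. Each $f\in\kk$ is the value at $\tau$ of a $\qq$-semialgebraic function $f(\theta)$, which is continuous and uniquely determined near $\tau$. So true first-order statements about finitely many elements of $\kk$ remain true when these elements are evaluated at $\theta$ near $\tau$. We use this repeatedly. For a subspace $V$ with a basis in $\kk^{m+2}$, let $V(\theta)$ be the span of the evaluated basis, and let $V^\circ$ be the subspace spanned by $V\cap\qq(\tau)^{m+2}$.

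The field $\kk$ is the union of an increasing sequence of finite extensions of $\qq(\tau)$. Apply Hilbert's theorem to the minimal polynomials of primitive elements of the first $j$ extensions. We obtain rationals $\theta_j=a_j/b_j\to\tau$, with $b_j=\den(\theta_j)\to\infty$, such that any finitely many elements of $\kk$ that are linearly independent over $\qq(\tau)$ have values at $\theta_j$ that are linearly independent over $\qq$ for large $j$. For each $V$ as above, it follows that
\begin{equation}\label{eq:Hilbert}
V(\theta_j)\cap\qq^{m+2}\subseteq V^\circ(\theta_j)\quad\text{for large }j.
\end{equation}
Indeed, write $V=\ker\sum_if_i\Gamma_i$, where the matrices $\Gamma_i$ have entries in $\qq(\tau)$ and the $f_i\in\kk$ are independent over $\qq(\tau)$. Then $V^\circ=\bigcap_i\ker\Gamma_i$, and a rational vector of $V(\theta_j)$ is annihilated by every $\Gamma_i(\theta_j)$.

\emph{Step 2: a minimal subspace.} Choose integer points $\zeta^j\in C_{\theta_j}$ of height $b_j-1$. Let $E$ be a subspace of least dimension, with a basis in $\kk^{m+2}$, such that $\zeta^j\in E(\theta_j)$ for infinitely many $j$. From now on, $j$ is a large index of this kind. By~\eqref{eq:Hilbert} and minimality, $E=E^\circ$. Hence
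\[
H_j:=\{\zeta\in E(\theta_j):\zeta_0=1\}
\]
is an integral subspace. Put $C'_\theta:=C_\theta\cap E(\theta)$. As $\kk$ is real closed, the span of $C'_\tau$ has a basis in $C'_\tau\cap\kk^{m+2}$. By minimality, this span is $E$, so $C'_{\theta_j}$ has affine hull $H_j$. The height is unbounded above on $C'_\tau$, since a bound would persist near $\tau$. It is therefore unbounded above on $C'_{\theta_j}$.

\emph{Step 3: flat directions.} Let $S_j$ be the set of points of $C'_{\theta_j}$ of height at least $b_j$. It has no integer point. For every $\zeta\in C'_{\theta_j}$ and $\epsilon\in(0,1)$, there is $\zeta'\in S_j$ with $(1-\epsilon)\zeta+\epsilon\zeta'\in S_j$. In particular, $S_j$ has affine hull $H_j$. Lemma~\ref{lem:flat} gives an integer vector $h_j$ such that $h_j^T\zeta$ is nonconstant on $H_j$ and lies in $[0,w']$ on $S_j$, where $w'$ depends only on $m$. Letting $\epsilon\to0$ shows that
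\begin{equation}\label{eq:hbound}
0\le h_j^T\zeta\le w'\quad\text{for all }\zeta\in C'_{\theta_j}.
\end{equation}
Let $V\supseteq E^\perp$ be the space of vectors $h$ such that $h^T\zeta$ is bounded on $C'_\tau$. It has a basis in $\kk^{m+2}$, and $h_j\in V^\circ(\theta_j)$ by~\eqref{eq:Hilbert} and~\eqref{eq:hbound}.

\emph{Step 4: a basis adapted to denominators.} Let $R_+:=\qq[\tau]$ and $R_-:=\qq[1/\tau]$. Restrict the vectors of $V\cap R_\pm^{m+2}$, viewed as linear functions, to $E$. This gives free $R_\pm$-modules $F_\pm$ that generate the same module over $\qq[\tau,1/\tau]$. By the Birkhoff--Grothendieck factorization, there are integers $d_i$ and vectors $\gamma_i^\pm\in V\cap R_\pm^{m+2}$, whose restrictions form bases of $F_\pm$, such that
\[
\gamma_i^-=\tau^{-d_i}\gamma_i^+\quad\text{as functions on }E.
\]
The module $V\cap R_\pm^{m+2}$ is a direct summand of $R_\pm^{m+2}$, because the quotient is torsion-free. So the coordinates in these bases are given by inner products with vectors $u_i^\pm\in R_\pm^{m+2}$. These vectors are orthogonal to $E^\perp$, and so they lie in $E$. For all $h\in V^\circ$, we have
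\begin{equation}\label{eq:coords}
h=\sum_i(h^Tu_i^+)\gamma_i^+\ \text{ on }E,\qquad h^Tu_i^-=\tau^{d_i}h^Tu_i^+.
\end{equation}
Let $\Delta$ be a common denominator of the coefficients of all $\gamma_i^\pm$ and $u_i^\pm$. For $\eta\in\qq$ and $e\in\zz$,
\begin{equation}\label{eq:arith}
\Delta\eta\in\zz[1/b_j]\ \text{ and }\ \Delta\eta\,\theta_j^{e}\in\zz[1/a_j]\quad\Longrightarrow\quad\Delta\eta\in b_j^{e}\,\zz,
\end{equation}
because $\Delta\eta b_j^{-e}$ then lies in $\zz[1/b_j]\cap\zz[1/a_j]=\zz$.

\emph{Step 5: the contradiction.} Let $\eta_{ij}:=h_j^Tu_i^+(\theta_j)$. By~\eqref{eq:coords} and~\eqref{eq:arith}, $\Delta\eta_{ij}\in b_j^{d_i}\zz$. Since $u_i^+$ is a linear combination over $\kk$ of points of $C'_\tau\cap\kk^{m+2}$, the bound~\eqref{eq:hbound} shows that $\eta_{ij}$ is bounded as $j\to\infty$. Hence $\eta_{ij}=0$ for large $j$ whenever $d_i>0$. As $h_j$ is nonconstant on $H_j$, there is by~\eqref{eq:coords} an index $i$ with $d_i\le0$ such that $\gamma_i^+$ is not a multiple of $\zeta_0$ on $E$.

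For this index, let $\eta'_j:=\gamma_i^+(\theta_j)^T\zeta^j$. Then $\eta'_j\theta_j^{-d_i}=\gamma_i^-(\theta_j)^T\zeta^j$, so~\eqref{eq:arith} gives $\Delta\eta'_j\in b_j^{-d_i}\zz\subseteq\zz$. The numbers $\eta'_j$ are bounded, because a bound for $\gamma_i^+$ on $C'_\tau$ persists near $\tau$. So they take one rational value $\eta'$ infinitely often. The proper subspace $\{\zeta\in E:(\gamma_i^+)^T\zeta=\eta'\zeta_0\}$ of $E$ then contradicts the minimality of $E$.
\end{proof}

Theorem~\ref{thm:noobjective} concerns duals that receive the rational number $\theta$ itself. We do not know whether it remains true for duals that receive its numerator and denominator, not necessarily in lowest terms. We also leave open whether second-order cones can replace the semidefinite cone in the alternative of a linear MIP.

\section{Illustrations of the results}
\label{sec:illustration}

\subsection{A conic MIP without an optimal generator function}

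The numerical example of~\cite{AKM} is
\[
\min\{x+y_1+y_2:x\ge\|y\|_2,\ 4x+y_1=5,\ x\in\zz,\ y\in\rr^2\},
\]
with optimal value $2$. Evaluating the objective in $F_\alpha(5)$ at $(1,\cos\epsilon,-\sin\epsilon)$ gives
\[
F_\alpha(5)\le2-\sin\epsilon+(\alpha-1)(1-\cos\epsilon),
\]
which is less than $2$ for small $\epsilon>0$. So no generator function is exactly optimal, and the multiplier reported in~\cite{AKM} is a numerical approximation. In the dual~\eqref{eq:dual}, take $p_1(x)=(x-1)^2$. On the continuous relaxation, $x\in[1,5/3]$, so $p_1(x)\in(0,1)$ unless $x=1$. The only point with $x=1$ is $(1,1,0)$, and hence $\varphi(p)=2$.

\subsection{A linear MIP of infinite split rank}

Cook, Kannan and Schrijver~\cite{CKS} showed that no finite number of rounds of split cuts proves that
\[
\min\{-y:0\le y\le x_1,\ y\le x_2,\ x_1+x_2+y\le2,\ x\in\zz^2\}=0.
\]
Here $S_0=\{x:x_1>0,\ x_2>0,\ x_1+x_2<2\}$. Take $p(x)=((x_1-1)^2,\,x_2)$. On $S_0$, the first entry lies in $[0,1)$, and where it vanishes the second entry lies in $(0,1)$. Therefore, $\varphi(p)=0$.

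\subsection{A family that needs a nonpolyhedral cone}

By Theorem~\ref{thm:nolinear}, the system~\eqref{eq:hard} has no linear alternative. One matrix inequality of order three is enough to obtain an alternative. Consider, in the variables $z\in\zz^4$ and $u\in\rr^2$, the system
\[
\begin{gathered}
0\le c-bz_1\le b-1,\qquad 0\le c^2-2bcz_1+b^2z_2\le b^2-1,\\
az_3=bz_4,\qquad z_3\ge1,\qquad cz_3-bu_1\le b-1,\qquad
\begin{bmatrix}1&z_1&z_3\\z_1&z_2&u_1\\z_3&u_1&u_2\end{bmatrix}\succeq0.
\end{gathered}
\]
The first line forces $z_1=\lfloor c/b\rfloor$ and $z_2=z_1^2$. By~\eqref{eq:mult}, the matrix inequality then amounts to $u_1=z_1z_3$. The remaining constraints ask for a positive multiple $z_3$ of $\den(a/b)$ with $z_3\cdot(c\bmod b)<b$. This is condition~\eqref{eq:cond}, so the system is feasible exactly when~\eqref{eq:hard} is not.

\end{document}
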